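\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\bm{P}}
\newcommand{\one}{\bm{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hq}{\widehat{q}}
\newcommand{\tq}{\widetilde{q}}
\newcommand{\sfm}{\widehat{\bm{\mu}}_N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Bin}{Bin}

\title{The Law of the Sample Fr\'echet Mean of Inhomogeneous\\ Erd\H{o}s--R\'enyi Random Graphs at Every Sample Size}
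\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What is the distribution of the Fr\'echet mean, for the Hamming distance, of $N$ independent inhomogeneous Erd\H{o}s--R\'enyi graphs? Meyer showed that, for a fixed model and $N$ large enough, the mean is found by thresholding the edge probabilities $p_{ij}$ at $1/2$. We answer the question for every $N$ and every matrix of edge probabilities. The sample mean is within total variation distance $CD^{-1/4}$ of an explicit inhomogeneous Erd\H{o}s--R\'enyi graph, where $D=\sum_{i<j}\min(p_{ij},1-p_{ij})$ and $C$ is an absolute constant. This gives the probability that the sample mean equals the population mean, shows that no estimator does asymptotically better, and locates the required sample size up to an additive constant in the homogeneous case. We also prove a Poisson law for the distance between the sample mean and the set of sample medians. For $p_{ij}=1/2$ on $n$ vertices, the mean obeys the majority rule for \emph{small} samples, and stops doing so at a sharp threshold: $N\sim n^2/(4\log n)$ for odd $N$, and $N\sim n^2/\log n$ for even $N$.
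\end{abstract}

\noindent{\it Keywords:} Fr\'echet mean; Fr\'echet median; majority rule; statistical network analysis.

\section{Introduction}

A sample of networks is commonly summarized by its Fr\'echet mean or median \cite{frechet}; see for instance \cite{banks,lunagomez}. For the Hamming distance, the sample median is given by a separate majority vote on each pair of vertices \cite{banks}. The sample mean solves a quadratic problem that couples all the pairs, and computing it is NP-hard \cite{chen}. Its distribution is therefore not apparent, even when the edges are independent.

Let $\cG$ be the set of simple graphs on $\{1,\dots,n\}$, with $n\ge2$, and let $\cI$ be the set of the $m=\binom n2$ pairs of vertices. Given $\bP=(p_e)_{e\in\cI}\in[0,1]^{\cI}$, we write $\cG(n,\bP)$ for the law of the graph that contains each pair $e$ independently with probability $p_e$.

\begin{definition}
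The Hamming distance $d_H(G,G')$ is the number of pairs that are edges of exactly one of $G$ and $G'$.
\end{definition}

\begin{definition}
A population Fr\'echet mean (respectively, median) is a graph $G\in\cG$ that minimizes $\E\, d_H^2(G,G')$ (respectively, $\E\, d_H(G,G')$), where $G'\sim\cG(n,\bP)$. The threshold graph $G_{\bP}$ has edge set $\{e:p_e>1/2\}$.
\end{definition}

\begin{definition}
Let $G^{(1)},\dots,G^{(N)}$ be independent with law $\cG(n,\bP)$. A sample Fr\'echet mean (respectively, median) is a graph $G\in\cG$ that minimizes $\sum_k d_H^2(G,G^{(k)})$ (respectively, $\sum_k d_H(G,G^{(k)})$). We write $\sfm$ for a graph drawn uniformly from the set of sample means.
\end{definition}

Meyer \cite{meyer22} proved that $G_{\bP}$ is a population mean and median. He also proved that for each $\delta\in(0,1)$ there is an $N_\delta$ such that, for $N\ge N_\delta$, the sample mean coincides with $G_{\bP}$, and with the majority graph, with probability at least $1-\delta$. In this result $n$ and $\bP$ are fixed, $N_\delta$ is not quantified, and one has to assume that no $p_e$ equals $1/2$.

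A large-$N$ statement for stochastic block models appears in \cite{meyer24}, and bounds on the number of edges of the mean in \cite{ferguson}. The population mean of a homogeneous random graph for a Laplacian distance was recently found in \cite{feng}. General limit theorems for sets of Fr\'echet means (e.g., \cite{evans,mosina}) keep the space and the measure fixed. As far as we know, none of these works describes the law of the sample mean when $n$, $\bP$ and $N$ vary together.

\subsection{Our main contributions}

Theorem~\ref{thm:law} identifies the whole law of $\sfm$. The error bound is uniform in $N$ and requires no gap between the $p_e$ and $1/2$. Corollary~\ref{cor:recovery} deduces sharp forms of Meyer's theorem. Theorem~\ref{thm:poisson} gives, in large models, a necessary and sufficient condition for the sample mean to obey the majority rule, together with the limit law at the transition.

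Two devices in the proofs come from the theory of spin glasses: a gauge transformation \cite{nishimori}, and the cavity, or leave-one-out, method \cite{mpv}. A Poisson law in the same spirit as ours, for the bit errors of a least-squares decoder, was proved in \cite{hulu}. We also rely on a concentration inequality from \cite{acw} and a normal approximation from \cite{hrw}, both stated below.

\section{Main Results}

We use the notation
\[
q_e=\min(p_e,1-p_e),\qquad D=\sum_{e\in\cI}q_e,\qquad V=\sum_{e\in\cI}p_e(1-p_e).
\]
Thus $D$ is the expected distance from a random graph to $G_{\bP}$, and $D/2\le V\le D$. If all $p_e\le1/2$, then $D$ is the expected number of edges. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The standard normal distribution function is $\Phi$, and ``w.h.p.'' means with probability tending to one.

\subsection{The law of the sample Fr\'echet mean}

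Let
\[
h_N(p)=\pr\big(\Bin(N,p)>N/2\big)+\tfrac12\,\pr\big(\Bin(N,p)=N/2\big),\qquad \bP_N=\big(h_N(p_e)\big)_{e\in\cI}.
\]

\begin{theorem}\label{thm:law}
There is an absolute constant $C$ such that, for all $n\ge2$, all $\bP$ and all $N\ge1$,
\[
d_{\mathrm{TV}}\big(\mathrm{Law}(\sfm),\ \cG(n,\bP_N)\big)\le C(1+D)^{-1/4}.
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:law}.
\end{proof}

For $p\neq1/2$, $h_N(p)$ converges as $N\to\infty$ to the indicator of $p>1/2$, which is Meyer's thresholding rule. Theorem~\ref{thm:law} says what replaces that rule at a finite sample size.

\begin{corollary}\label{cor:recovery}
\begin{enumerate}
\item[(i)] Let $\Pi_N=\prod_e(1-h_N(q_e))$. Then
\[
\big|\pr(\sfm=G_{\bP})-\Pi_N\big|\le C(1+D)^{-1/4}.
\]
If all $q_e<1/2$, then no estimator recovers $G_{\bP}$ with probability greater than $\Pi_N$ for all the $2^m$ matrices $\bP$ with these values of $q_e$.
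\item[(ii)] Fix $q\in(0,1/2)$ and $\delta\in(0,1)$, and let all $q_e=q$. Let $N_\delta$ be the least integer such that $\pr(\sfm=G_{\bP})\ge1-\delta$ for all $N\ge N_\delta$. As $n\to\infty$,
\[
N_\delta=\frac{4\log n-\log\log n}{-\log(4q(1-q))}+O_{q,\delta}(1).
\]
\item[(iii)] Fix $x>0$. Let $n\to\infty$ and $N/\log n\to\infty$, and let all $p_e=\frac12-x\sqrt{(\log n)/N}$. Then $\sfm$ is w.h.p.\ empty if $x>1$, and w.h.p.\ nonempty if $x<1$.
\end{enumerate}
\end{corollary}

The following elementary bound is less precise, but it also covers bounded $D$ and arbitrarily small $\delta$.

\begin{proposition}\label{prop:explicit}
Let $\gamma=\min_e|2p_e-1|>0$ and $\delta\in(0,1)$. If $N\ge4\gamma^{-2}\log(2m/\delta)$, then with probability at least $1-\delta$ the only sample Fr\'echet mean is $G_{\bP}$.
\end{proposition}

Both statements are proved in Section~\ref{sec:cor}.

\subsection{The sample Fr\'echet mean and the majority rule}

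We say that $G$ \emph{overrules} a pair $e$ if more than $N/2$ of the sample graphs disagree with $G$ at $e$. Let $K(G)$ be the number of pairs that $G$ overrules. The sample medians are the graphs with $K(G)=0$, and $K(G)$ is the Hamming distance from $G$ to the set of sample medians.

Let $s_e$ be the \emph{margin} at $e$: the absolute difference between the number of sample graphs that contain $e$ and the number that do not. It has the law of $|2\Bin(N,p_e)-N|$. Put $\cI_0=\{e:q_e\ge1/4\}$ and
\begin{equation}\label{eq:lambda}
\tau=\frac{\sqrt{NV}}{D},\qquad \lambda=\sum_{e\in\cI_0}\ \sum_{s\ge1}\pr(s_e=s)\,\Phi(-s/\tau).
\end{equation}

\begin{theorem}\label{thm:poisson}
Consider any sequence of triples $(n,\bP,N)$ along which $D\to\infty$. Let $K_{\min}$ and $K_{\max}$ be the smallest and largest values of $K$ on the set of sample Fr\'echet means.
\begin{enumerate}
\item[(i)] If $\lambda\to\lambda_0\in[0,\infty)$, then $K_{\min}=K_{\max}$ w.h.p., and both converge in law to the Poisson distribution with mean $\lambda_0$.
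\item[(ii)] If $\lambda\to\infty$, then $K_{\min}/\lambda$ and $K_{\max}/\lambda$ converge to $1$ in probability.
\end{enumerate}
In particular, every sample mean is a sample median w.h.p.\ if and only if $\lambda\to0$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:poisson}.
\end{proof}

\begin{corollary}\label{cor:majority}
\begin{enumerate}
\item[(i)] For arbitrary $\bP$, if $D\to\infty$ and $D/N-\log D\to\infty$, then w.h.p.\ every sample mean is a sample median.
\item[(ii)] Let all $p_e=1/2$ and $n\to\infty$. Let $N$ have fixed parity, and put $\kappa=1$ if $N$ is odd and $\kappa=2$ if $N$ is even. If $\kappa^2m/N-\log m\to z\in[-\infty,\infty]$, then the probability that some (or every) sample mean is a sample median converges to
\[
\exp\Big(-\frac{2}{\kappa\pi}\exp(-z/2)\Big).
\]
\item[(iii)] If all $p_e=1/2$, $n\to\infty$ and $N/m\to\infty$, then $K(\sfm)/\sqrt m\to1/\pi$ in probability.
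\end{enumerate}
\end{corollary}

This is proved in Section~\ref{sec:cor}. It shows that the majority rule of \cite[Corollary~1]{meyer22} fails for $p_e=1/2$ and large $n$, however ties are broken. For large samples the mean and the median differ in about $n/(\pi\sqrt2)$ pairs. Yet by Theorem~\ref{thm:law}, in any model with $D\to\infty$, a uniformly chosen mean and a uniformly chosen median have asymptotically the same law.

\section{Examples}

\paragraph{Sparse graphs.} Let all $p_e=p$, with $p\to0$ and $n^2p\to\infty$, so that the population mean is empty. Fix $N$ and put $k=\lceil N/2\rceil$. Then $h_N(p)\sim\binom{2k-1}{k}p^k$. By Theorem~\ref{thm:law}, the sample mean is empty w.h.p.\ if and only if $n^2p^k\to0$. Above this level, it has every property that holds w.h.p.\ for an Erd\H{o}s--R\'enyi graph of density $h_N(p)$. For instance, if $p=\sqrt{a/n}$, the mean of three graphs w.h.p.\ has a giant component when $a>1/3$, and has none when $a<1/3$.

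\paragraph{A small model.} The error in Theorem~\ref{thm:law} need not vanish if $N\to\infty$ while $D$ stays bounded. Take $n=3$, with edge probabilities $p_1=\frac12+\frac1{2\sqrt N}$, $p_2=\frac12$ and $p_3=0$. No sample mean contains the third pair. Encode the observations at the first two pairs by $x_1,x_2\in\{\pm1\}^N$, with sums $S_1,S_2$, and put $J=\ip{x_1}{x_2}$. The signs $b_1,b_2$ of a sample mean minimize $-b_1S_1-b_2S_2+b_1b_2J/2$.

The vector $(S_1,S_2,J)/\sqrt N$ has a nondegenerate normal limit, so it lies in $(1,2)\times(3,\infty)\times(10,\infty)$ with probability bounded away from zero. On this event the mean overrules the first pair, whose margin exceeds $\sqrt N$. By \eqref{eq:bias} below, the probability that $\sfm$ contains this pair is at most $h_N(p_1)-c$ for all large $N$.

\section{Discussion and Conclusion}

When $D$ is large, the dependence between edges created by squaring the Hamming distance is invisible in the law of the sample mean. As an estimator of the population mean, the sample mean then behaves like the majority rule with fair tie-breaking, at every sample size. On a given sample the two may differ, and $\lambda$ measures by how much.

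This also clarifies when the majority rule can stand in for the NP-hard minimization. Up to the resolution of ties, it can do so for large samples if the $p_e$ stay away from $1/2$, and for every $\bP$ with large $D$ if $N$ is somewhat smaller than $D/\log D$.

We do not know whether the exponent $1/4$ in Theorem~\ref{thm:law} is optimal, and we have not computed the constant $C$. Theorem~\ref{thm:law} concerns a uniformly chosen minimizer, whereas Theorem~\ref{thm:poisson} and Proposition~\ref{prop:explicit} concern all minimizers.

\section{Proofs of the main results}

The proof of Theorem~\ref{thm:law} rests on two facts. The mean only overrules pairs with a small margin. At such a pair the direction of the majority is almost a fair coin, so reversing it hardly changes the law.

\subsection{The sample Fr\'echet function relative to the majority graph}

Let $\one\in\R^N$ be the all-ones vector. For $w\in\R^N$, let $w^\circ$ be the orthogonal projection of $w$ onto $\one^\perp$. Norms are Euclidean, and $\ind$ denotes an indicator. We encode a graph by a vector in $\{\pm1\}^{\cI}$, with $+1$ for an edge.

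Let $x_e\in\{\pm1\}^N$ list the $N$ observations at the pair $e$. Let $\sigma_e$ be the sign of $\ip{x_e}{\one}$, chosen by an independent fair coin in case of a tie. The graph $\sigma$ has law exactly $\cG(n,\bP_N)$. Put
\[
y_e=\sigma_ex_e,\qquad Y=(y_e)_{e\in\cI},\qquad \hq_e=\tfrac12(1-s_e/N).
\]
Then $y_e$ lies in the slice $\Sigma_{s_e}$, where $\Sigma_s=\{y\in\{\pm1\}^N:\ip y\one=s\}$, and
\begin{equation}\label{eq:norm}
\|y_e^\circ\|^2=4N\hq_e(1-\hq_e)\le N.
\end{equation}
If $\tq_e$ is the fraction of sample graphs that disagree with $G_{\bP}$ at $e$, then $N\tq_e\sim\Bin(N,q_e)$ and $\hq_e=\min(\tq_e,1-\tq_e)$. We shall often use
\begin{equation}\label{eq:atoms}
|\cI_0|\le4D,\qquad \max_s\pr(s_e=s)\le C/\sqrt N\quad\text{for }e\in\cI_0.
\end{equation}

Write a candidate graph as $\sigma\eps=(\sigma_e\eps_e)_e$, with $\eps\in\{\pm1\}^{\cI}$. Its sum of squared distances to the sample is
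\begin{equation}\label{eq:Q}
Q(\eps)=\Big\|\tfrac12\sum_{e}(\one-\eps_ey_e)\Big\|^2,
\end{equation}
which depends on the sample only through $Y$. Let $\widehat\eps$ be a uniformly chosen minimizer of $Q$, generated from $Y$ and independent extra randomness. We may then take $\sfm=\sigma\widehat\eps$.

\begin{lemma}\label{lem:gauge}
Given all the margins, the $y_e$ are independent, and $y_e$ is uniform on $\Sigma_{s_e}$. Given $(Y,\widehat\eps)$, the $\sigma_e$ are independent, with means
\[
t_e=\tanh(\theta_es_e),\qquad\text{where }\theta_e=\tfrac12\log\frac{p_e}{1-p_e}.
\]
If $p_e\in\{0,1\}$, then $s_e=N$ and we read $t_e=2p_e-1$.
\end{lemma}

\begin{proof}
The couples $(y_e,\sigma_e)$ are independent. For $w\in\Sigma_s$ with $s>0$,
\[
\pr(y_e=w,\ \sigma_e=\pm1)=p_e^{(N\pm s)/2}(1-p_e)^{(N\mp s)/2}.
\]
For $s=0$ the same formula holds with a factor $1/2$. This gives the conditional law of $y_e$ given $s_e$, and that of $\sigma_e$ given $y_e$. Finally, $\widehat\eps$ and $\sigma$ are conditionally independent given $Y$.
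\end{proof}

In particular,
\begin{equation}\label{eq:bias}
h_N(p_e)-\pr(e\text{ is an edge of }\sfm)=\E\big[t_e\,\ind\{\widehat\eps_e=-1\}\big].
\end{equation}

\subsection{Concentration on a slice}

We use the following theorem of Adamczak, Chafa\"i and Wolff \cite[Theorem~3.1]{acw}, which is based on Talagrand's inequality for permutations. If $X$ is a uniformly random permutation of a fixed vector in $[0,1]^N$, and $\varphi:[0,1]^N\to\R$ is convex and $\rho$-Lipschitz, then
\begin{equation}\label{eq:acw}
\pr\big(|\varphi(X)-\E\varphi(X)|>\rho t\big)\le2\exp(-ct^2)\qquad(t>0).
\end{equation}

\begin{lemma}\label{lem:slice}
Let $g:\R^N\to\R$ be concave and $\rho$-Lipschitz, and let $y$ be uniform on $\Sigma_s$, with $s\ge0$. For all $t>0$,
\[
\pr\Big(|g(y)-g(-y)|>\rho\big(t+3s/\sqrt N\big)\Big)\le4\exp(-ct^2).
\]
\end{lemma}

\begin{proof}
After an affine change of variables, \eqref{eq:acw} applies to $-g(y)$ and to $-g(-y)$. It remains to show that the two means differ by at most $3\rho s/\sqrt N$.

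Choose uniformly $s$ of the $(N+s)/2$ positive entries of $y$, and change their signs. The resulting vector $y'$ has the law of $-y$. Moreover,
\[
\E[y'\mid y]-y=-\frac{2s}{N+s}(y+\one),
\]
and this vector has norm $2\sqrt2\,s/\sqrt{N+s}\le3s/\sqrt N$. By Jensen's inequality,
\[
\E g(-y)\le\E g\big(\E[y'\mid y]\big)\le\E g(y)+3\rho s/\sqrt N.
\]
The same argument for $w\mapsto g(-w)$ gives the other inequality.
\end{proof}

The next result is needed only for Theorem~\ref{thm:poisson}.

\begin{lemma}[Hu, Robinson and Wang {\cite[Theorem~1.1]{hrw}}]\label{lem:hrw}
Let $r\in\R^N$ be nonzero with $\ip r\one=0$. Let $S$ be the sum of $j$ entries of $r$ sampled without replacement, where $0<j<N$. Put $\nu=\|r\|/\sqrt N$, $\omega=\sqrt{j(1-j/N)}$ and $\beta=\sum_k|r_k|^3/(N\nu^3)$. There is an absolute constant $A$ such that
\[
\Big|\log\frac{\pr(S\ge x\nu\omega)}{\Phi(-x)}\Big|\le\frac{A(1+x)^3\beta}{\omega}\qquad\text{for }0\le x\le\frac{\nu\omega}{A\max_k|r_k|}.
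\]
\end{lemma}

\subsection{The probability that a pair is overruled}

Fix a pair $e$, and define
\begin{equation}\label{eq:v}
v(\eps)=\tfrac12\one+\tfrac12\sum_{f\ne e}(\one-\eps_fy_f).
\end{equation}
This vector depends neither on $\eps_e$ nor on $y_e$. By \eqref{eq:Q},
\begin{equation}\label{eq:cavity}
Q(\eps)=\|v(\eps)-\eps_ey_e/2\|^2=\|v(\eps)\|^2-\eps_e\ip{v(\eps)}{y_e}+N/4.
\end{equation}
We have $v(\eps)=a(\eps)\one+v(\eps)^\circ$, where
\begin{equation}\label{eq:a}
a(\eps)=\frac12+\sum_{f\ne e}\hq_f+\sum_{f\ne e:\ \eps_f=-1}\frac{s_f}N,\qquad v(\eps)^\circ=-\frac12\sum_{f\ne e}\eps_fy_f^\circ.
\end{equation}
Let $O_e$ be the event that some sample mean overrules $e$. It says that $s_e>0$ and that some minimizer of $Q$ has $\eps_e=-1$.

\begin{lemma}\label{lem:flip}
For all $n$, $\bP$ and $N$ with $D\ge1$, the following hold.
\begin{enumerate}
\item[(i)] For every $e$, $\ \pr(O_e\mid s_e)\le C\exp\big(-c\sqrt D\,\min(s_e/\sqrt N,1)\big)$.
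\item[(ii)] For $e\notin\cI_0$, $\ \pr(s_e<N/4)\le Cq_e\exp(-cN)$ and $\pr(O_e)\le Cq_e/D^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $q_e<1/4$, size-biasing and Hoeffding's inequality give
\[
\pr(s_e<N/4)\le\tfrac83\,\E\big[\tq_e\ind\{\tq_e>3/8\}\big]=\tfrac83\,q_e\,\pr\big(1+\Bin(N-1,q_e)>3N/8\big)\le Cq_e\exp(-cN).
\]
It remains to bound the probability of $O_e$. This event is empty if $N=1$, so assume $N\ge2$. Write $y=y_e$ and $s=s_e$, and assume $s>0$.

\emph{Step 1: a deterministic inequality.} Let $a_0$ and $r_0$ be the values of $a(\eps)$ and $v(\eps)^\circ$ when all $\eps_f=1$. Then $a(\eps)\ge a_0\ge1/2$ for all $\eps$. Put $\rho=\|r_0\|+\sqrt N$, and for $w\in\R^N$ define
\[
\Psi(w)=\min_{\eps}\big(\|v(\eps)\|^2-\ip{v(\eps)}w\big),\qquad
g(w)=\min_{\eps:\ \|v(\eps)^\circ\|\le\rho}\big(\|v(\eps)\|^2-\ip{v(\eps)^\circ}w\big).
\]
The function $g$ is concave and $\rho$-Lipschitz, satisfies $g(w)=g(w^\circ)$, and is determined by $(y_f)_{f\ne e}$. Since $a(\eps)\ge a_0$, we have $\Psi(y)\le g(y)-a_0s$.

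Now let $\eps$ attain $\Psi(-y)$. It minimizes
\[
\|v(\eps)+y/2\|^2=N\big(a(\eps)+s/(2N)\big)^2+\|v(\eps)^\circ+y^\circ/2\|^2.
\]
The first term is smallest when all $\eps_f=1$. Hence $\|v(\eps)^\circ+y^\circ/2\|\le\|r_0+y^\circ/2\|$, and so $\|v(\eps)^\circ\|\le\rho$. It follows that $\Psi(-y)\ge g(-y)+a_0s$.

By \eqref{eq:cavity}, $O_e$ implies $\Psi(-y)\le\Psi(y)$. Therefore
\begin{equation}\label{eq:key}
O_e\quad\Longrightarrow\quad 2a_0s\le g(y)-g(-y)\le2\rho\|y^\circ\|.
\end{equation}

\emph{Step 2: the sizes of $a_0$ and $\rho$.} We have
\[
\E\hq_f\ge\E\,\tq_f(1-\tq_f)=(1-1/N)q_f(1-q_f)\ge q_f/4,
\]
so $\E a_0\ge D/4$. The variable $a_0$ is independent of $s$, and is a sum of independent variables with values in $[0,1]$. Chernoff's bound and $a_0\ge1/2$ yield
\begin{equation}\label{eq:a0}
\pr(a_0<D/8)\le\exp(-D/32),\qquad \E a_0^{-2}\le C/D^2.
\end{equation}

Condition on all the margins. The $y_f^\circ$ are independent and centered, so $\E\|r_0\|^2\le Na_0$ by \eqref{eq:norm}. Changing $y_f$ within its slice changes $\|r_0\|$ by at most $\|y_f^\circ\|$, and $\sum_{f\ne e}\|y_f^\circ\|^2\le4Na_0$. The bounded differences inequality shows that $\|r_0\|>(1+t)\sqrt{Na_0}$ has conditional probability at most $\exp(-t^2/2)$. Hence $R=\rho/\sqrt{Na_0}$ satisfies
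\begin{equation}\label{eq:R}
\pr(R>t\mid\text{margins})\le C\exp(-ct^2).
\end{equation}

\emph{Step 3: proof of (i).} Put $x=\sqrt D\min(s/\sqrt N,1)$. We may assume $x\ge6$, and we set $t=\sqrt{x/6}\ge1$. By \eqref{eq:a0}, \eqref{eq:R} and Lemma~\ref{lem:slice}, given $s$, the three inequalities
\[
a_0\ge D/8,\qquad R\le t,\qquad g(y)-g(-y)\le\rho\big(t+3s/\sqrt N\big)
\]
hold except with probability $\exp(-D/32)+C\exp(-ct^2)\le C\exp(-cx)$. If they hold and $O_e$ occurs, then \eqref{eq:key} gives
\[
2\sqrt{D/8}\le2\sqrt{a_0}\le t\big(t\sqrt N/s+3\big)\le\frac{4t^2}{\min(s/\sqrt N,1)}.
\]
This means $x\le4\sqrt2\,t^2<6t^2$, a contradiction.

\emph{Step 4: proof of (ii).} By \eqref{eq:key} and \eqref{eq:norm}, $O_e$ implies $\sqrt{a_0}\,s\le2RN\sqrt{\hq_e}$. By \eqref{eq:R}, the conditional fourth moment of $R$ is bounded. Markov's inequality and \eqref{eq:a0} give
\[
\pr(O_e)\le\frac C{D^2}\,\E\big[\hq_e^{\,2}(N/s)^4\,\ind\{s>0\}\big].
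\]
The event $s\ge N/4$ contributes at most $256\,\E\hq_e\le256q_e$ to the expectation. The event $0<s<N/4$ contributes at most $N^4\,\pr(s<N/4)\le Cq_e$.
\end{proof}

\subsection{The law of the sample mean: proof of Theorem~\ref{thm:law}}\label{sec:law}

We may assume $D\ge1$. By Lemma~\ref{lem:gauge}, given $(Y,\widehat\eps)$, both $\sigma$ and $\sfm=\sigma\widehat\eps$ have product laws. The factors agree where $\widehat\eps_e=1$. Where $\widehat\eps_e=-1$, they are the laws of signs with means $t_e$ and $-t_e$, whose Hellinger affinity is $\sqrt{1-t_e^2}$.

The affinity is multiplicative over products, and the squared total variation distance is at most one minus the squared affinity. So the squared distance between the two conditional laws is at most
\[
1-\prod_{e:\ \widehat\eps_e=-1}(1-t_e^2)\le\sum_et_e^2\,\ind_{O_e}.
\]
Here we used that $t_e=0$ when $s_e=0$. Averaging over $(Y,\widehat\eps)$ and using convexity, we obtain
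\begin{equation}\label{eq:tv}
d_{\mathrm{TV}}\big(\mathrm{Law}(\sfm),\cG(n,\bP_N)\big)^2\le\sum_e\E\big[t_e^2\,\ind_{O_e}\big].
\end{equation}

By Lemma~\ref{lem:flip}(ii), the pairs outside $\cI_0$ contribute at most $C/D$. Now let $e\in\cI_0$, $\theta=\theta_e$, and let $0<s\le\sqrt N$ have the parity of $N$. Then
\[
\pr(s_e=s)=2^{1-N}\binom N{(N+s)/2}\frac{\cosh(\theta s)}{\cosh^N\theta}\le\frac2{\sqrt N}\,\frac{\cosh(\theta s)}{\cosh^N\theta}.
\]
Furthermore,
\[
\cosh(\theta s)\tanh^2(\theta s)\le2\big(\cosh(\theta s)-1\big)\le\frac{2s^2}N\cosh(\theta\sqrt N)\le\frac{2s^2}N\cosh^N\theta.
\]
The second inequality follows by comparing power series. The third holds because $u\mapsto\log\cosh\sqrt u$ is concave and vanishes at $0$. Thus $\pr(s_e=s)\tanh^2(\theta s)\le4s^2N^{-3/2}$, whatever the value of $\theta$.

We apply Lemma~\ref{lem:flip}(i) separately for $s_e\le\sqrt N$ and for $s_e>\sqrt N$:
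\[
\E\big[t_e^2\,\ind_{O_e}\big]\le\frac C{N^{3/2}}\sum_{s\ge1}s^2\exp\big(-cs\sqrt{D/N}\big)+C\exp(-c\sqrt D)\le CD^{-3/2}.
\]
The last step uses $\sum_{s\ge1}s^2\exp(-us)\le Cu^{-3}$, valid for all $u>0$. Since $|\cI_0|\le4D$, the right side of \eqref{eq:tv} is at most $CD^{-1/2}$. \qed

\subsection{The overruled pairs: proof of Theorem~\ref{thm:poisson}}\label{sec:poisson}

Throughout, $D$ is large. Put
\[
L=D^{0.01},\qquad \cJ=\big\{e\in\cI_0:s_e\le L\sqrt{N/D}\big\},\qquad \phi(s)=\Phi(-s/\tau)\,\ind\{s>0\}.
\]
Since $\sqrt{N/(2D)}\le\tau\le\sqrt{N/D}$, we have $s_e/\tau\le\sqrt2L$ and $s_e\le\sqrt N$ on $\cJ$, and $\phi(s_e)\le\Phi(-L)$ on $\cI_0\setminus\cJ$.

\medskip
\emph{Step 1: reduction to $\cJ$.} By Lemma~\ref{lem:flip}, the probability that some sample mean overrules a pair outside $\cJ$ is at most $CD\exp(-cL)+C/D=o(1)$.

If $N<D^{0.98}$, then $\cJ$ contains only ties. In this case $K_{\max}=0$ w.h.p.\ and $\lambda\le4D\Phi(-L)\to0$, so the theorem holds. We assume from now on that
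\[
N\ge D^{0.98}.
\]
By Lemma~\ref{lem:flip}(ii), w.h.p.\ there is no tie outside $\cI_0$, hence none outside $\cJ$. Call $\eps$ \emph{admissible} if $\eps_f=1$ for all $f\notin\cJ$. We have shown that w.h.p.\ every minimizer of $Q$ is admissible.

\medskip
\emph{Step 2: the pairs outside $\cJ$.} Let $\cH$ be the $\sigma$-field generated by all the margins and by the $y_f$ with $f\notin\cJ$. Given $\cH$, the $y_e$ with $e\in\cJ$ are independent and uniform on their slices. Put
\[
r=-\frac12\sum_{f\notin\cJ}y_f^\circ .
\]
Let $\Omega\in\cH$ be the event that
\begin{equation}\label{eq:Omega}
|\cJ|\le D^{0.52},\qquad\Big|\sum_f\hq_f-D\Big|\le D^{0.6},\qquad\Big|\frac{\|r\|^2}{NV}-1\Big|\le D^{-0.4},\qquad\sum_kr_k^4\le LND^2.
\end{equation}
We check that each condition holds w.h.p.

For the first, \eqref{eq:atoms} gives $\E|\cJ|\le CL\sqrt D=CD^{0.51}$.

For the second, write $\hq_f=\tq_f-(2\tq_f-1)_+$. The sum of the $\tq_f$ has mean $D$ and variance $V/N$. Also, $\E(2\tq_f-1)_+$ is at most $N^{-1/2}$ for $f\in\cI_0$, and at most $\pr(\tq_f>1/2)\le16q_f/N$ for $f\notin\cI_0$. Hence $\E|\sum_f\hq_f-D|\le CD/\sqrt N\le CD^{0.51}$.

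For the third, the sum $\sum_f\hq_f(1-\hq_f)=\sum_f\tq_f(1-\tq_f)$ has mean $(1-1/N)V$ and variance at most $V/N$. Therefore, w.h.p.,
\[
V':=\sum_{f\notin\cJ}\hq_f(1-\hq_f)=V+O(D^{0.52}).
\]
Given the margins, the covariance matrix of $y_f^\circ$ is $\|y_f^\circ\|^2/(N-1)$ times the projection onto $\one^\perp$. So for $f\ne f'$,
\begin{equation}\label{eq:inner}
\E\big[\ip{y_f^\circ}{y_{f'}^\circ}^2\mid\text{margins}\big]=\frac{\|y_f^\circ\|^2\|y_{f'}^\circ\|^2}{N-1}\le2N.
\end{equation}
It follows that $\|r\|^2$ has conditional mean $NV'$ and conditional variance at most $2(NV')^2/(N-1)$. Chebyshev's inequality gives the third condition.

For the fourth, given the margins, $r_k$ is a sum of independent centered variables bounded by $1$, with total variance $V'$. Its fourth moment is at most $3V'^2+V'$, and Markov's inequality applies.

\medskip
\emph{Step 3: normal approximation.} For $e\in\cJ$, put $Z_e=-\ip r{y_e}/\sqrt{NV}$. These variables are independent given $\cH$. We claim that on $\Omega$, uniformly in $e\in\cJ$ and $|x|\le2L$,
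\begin{equation}\label{eq:normal}
\pr(Z_e\ge x\mid\cH)=\big(1+O(D^{-0.3})\big)\Phi(-x).
\end{equation}

Indeed, $-\ip r{y_e}$ is twice the sum of $j=(N-s_e)/2$ entries of $r$ sampled without replacement. In the notation of Lemma~\ref{lem:hrw}, \eqref{eq:Omega} gives
\[
2\nu\omega=\big(1+O(D^{-0.4})\big)\sqrt{NV},\qquad\omega\ge c\sqrt N,\qquad\beta\le CL,\qquad\frac{\nu\omega}{\max_k|r_k|}\ge c(N/L)^{1/4}\ge cD^{0.24}.
\]
The lemma thus applies on $[0,3L]$, with relative error $O(L^4/\sqrt N)=O(D^{-0.45})$. We correct the scale using the elementary estimate
\begin{equation}\label{eq:shift}
\frac{\Phi(-x-u)}{\Phi(-x)}=1+O\big((1+|x|)|u|\big)\qquad\text{when }(1+|x|)|u|\le1.
\end{equation}
This costs a further relative error $O(L^2D^{-0.4})$, and proves \eqref{eq:normal} for $x\ge0$. For $x<0$, apply the same argument to $-r$ and take complements.

\medskip
\emph{Step 4: $Z_e$ decides whether $e$ is overruled.} Let
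\[
W=\sum_{f,f'\in\cJ}\big|\ip{y_f^\circ}{y_{f'}^\circ}\big|.
\]
On $\Omega$, \eqref{eq:inner} gives $\E[W\mid\cH]\le|\cJ|N+|\cJ|^2\sqrt{2N}\le3ND^{0.55}$. Hence $W\le ND^{0.6}$ w.h.p.

Fix $e\in\cJ$ and use the notation \eqref{eq:v}--\eqref{eq:a}. On $\Omega$, every admissible $\eps$ satisfies
\begin{equation}\label{eq:adm}
|a(\eps)-D|\le2D^{0.6},\qquad v(\eps)^\circ-r=-\frac12\sum_{f\in\cJ\setminus\{e\}}\eps_fy_f^\circ.
\end{equation}
Define
\[
g_e(w)=\min_{\eps\text{ admissible}}\big(\|v(\eps)\|^2-\ip{v(\eps)^\circ-r}w\big),\qquad \rho_e=\max_{\eps\text{ admissible}}\|v(\eps)^\circ-r\|.
\]
Both are determined by $\cH$ and $(y_f)_{f\ne e}$. The function $g_e$ is concave and $\rho_e$-Lipschitz, and $\rho_e\le\sqrt W$. Apply Lemma~\ref{lem:slice} conditionally, with $t=L$, and take a union bound over $\cJ$. We find that w.h.p.
\begin{equation}\label{eq:ge}
|g_e(y_e)-g_e(-y_e)|\le(L+3)\rho_e\le2\sqrt N D^{0.31}\qquad\text{for all }e\in\cJ.
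\end{equation}

Let $\Delta_e$ be the minimum of $Q$ over admissible $\eps$ with $\eps_e=-1$, minus its minimum over admissible $\eps$ with $\eps_e=1$. By \eqref{eq:cavity} and \eqref{eq:adm},
\[
\Delta_e=2Ds_e+2\ip r{y_e}+g_e(-y_e)-g_e(y_e)+O(D^{0.6}s_e).
\]
Since $s_e\le L\sqrt{N/D}$, \eqref{eq:ge} shows that w.h.p., uniformly in $e\in\cJ$,
\[
\frac{\Delta_e}{2\sqrt{NV}}=\frac{s_e}\tau-Z_e+O(D^{-0.19}).
\]
When all minimizers of $Q$ are admissible, $\Delta_e<0$ forces $\eps_e=-1$ in all of them, and $\Delta_e>0$ forces $\eps_e=1$. Put
\[
K^\pm=\#\big\{e\in\cJ:\ s_e>0,\ Z_e\ge s_e/\tau\mp D^{-0.1}\big\}.
\]
Together with Step 1, we obtain
\begin{equation}\label{eq:sandwich}
K^-\le K_{\min}\le K_{\max}\le K^+\qquad\text{w.h.p.}
\end{equation}

\medskip
\emph{Step 5: coupling with independent indicators.} By the randomized probability integral transform, on an enlarged space there are variables $(U_e)_{e\in\cI_0}$ with the following properties. Given $\cH$, they are independent and uniform on $[0,1]$. For $e\in\cJ$, the events $\{Z_e\ge x\}$ and $\{U_e\le\pr(Z_e\ge x\mid\cH)\}$ coincide almost surely. Put
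\[
K^*=\sum_{e\in\cI_0}\ind\{U_e\le\phi(s_e)\}.
\]
The family $(U_e)$ is independent of the margins, which are themselves independent. So $K^*$ is a sum of independent indicators, and its mean is $\lambda$. By \eqref{eq:atoms}, each indicator has mean
\[
\E\phi(s_e)\le\frac C{\sqrt N}\sum_{s\ge1}\Phi(-s/\tau)\le\frac{C\tau}{\sqrt N}\le\frac C{\sqrt D}.
\]

On $\Omega$, \eqref{eq:normal} and \eqref{eq:shift} show that $e\in\cJ$ is counted in $K^\pm$ with conditional probability $(1+O(D^{-0.09}))\phi(s_e)$. Consequently,
\begin{equation}\label{eq:couple}
\E\big[|K^\pm-K^*|\,\ind_\Omega\big]\le CD^{-0.09}\lambda+4D\,\Phi(-L).
\end{equation}

If $\lambda\to\lambda_0<\infty$, then \eqref{eq:sandwich} and \eqref{eq:couple} give $K_{\min}=K_{\max}=K^*$ w.h.p. By Le Cam's inequality, the law of $K^*$ is within $C\lambda/\sqrt D$ of the Poisson law with mean $\lambda$. This proves (i).

If $\lambda\to\infty$, then $K^*/\lambda\to1$ in probability, because $K^*$ has variance at most $\lambda$. Now (ii) follows from \eqref{eq:sandwich} and \eqref{eq:couple}. The last assertion of the theorem follows by passing to subsequences. \qed

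\subsection{Proofs of the corollaries and of Proposition~\ref{prop:explicit}}\label{sec:cor}

\begin{proof}[Proof of Corollary~\ref{cor:recovery}]
(i) Since $h_N(1-p)=1-h_N(p)$, the law $\cG(n,\bP_N)$ gives mass $\Pi_N$ to $G_{\bP}$. So the estimate follows from Theorem~\ref{thm:law}.

For optimality, choose the $p_e$ independently and uniformly from $\{q_e,1-q_e\}$. The posterior law of $G_{\bP}$ is a product measure, and the majority graph $\sigma$ is a mode of it. Thus $\sigma$ maximizes the average probability of recovery, and its probability of recovery is $\Pi_N$.

(ii) Put $w=4q(1-q)$ and $N^*=(4\log n-\log\log n)/\log(1/w)$. The terms of the binomial tail defining $h_N(q)$ decrease geometrically. By Stirling's formula, $h_N(q)\asymp w^{N/2}/\sqrt N$, with constants depending on $q$. Hence
\[
m\,h_N(q)\asymp w^{(N-N^*)/2}\sqrt{(\log n)/N}.
\]
Fix $u>0$ and let $n$ be large. Up to constants depending on $q$, this quantity is at most $w^{u/2}$ for all $N\ge N^*+u$, and at least $w^{-u/2}$ for $N=\lfloor N^*-u\rfloor$. We have $1-mh_N(q)\le\Pi_N\le\exp(-mh_N(q))$, and the error in (i) tends to zero uniformly in $N$. It suffices to take $u$ large in terms of $q$ and $\delta$.

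(iii) The moderate deviation estimate for the binomial law gives $h_N(p_e)=n^{-2x^2+o(1)}$. So $\Pi_N\to1$ if $x>1$ and $\Pi_N\to0$ if $x<1$, and (i) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:majority}]
(i) Put $t=D/N$, so that $t\to\infty$ and $1/\tau\ge\sqrt t$. By \eqref{eq:atoms},
\[
\lambda\le\frac{CD}{\sqrt N}\sum_{s\ge1}\Phi(-s\sqrt t)\le C\sqrt D\exp(-t/2)\to0.
\]

(ii) Here $D=m/2$, $V=m/4$ and $\tau^2=N/m$. Put $t=m/N$. By Theorem~\ref{thm:poisson}, it suffices to show that $\lambda\to\frac2{\kappa\pi}\exp(-z/2)$. Passing to subsequences, we distinguish three cases.

If $N$ is bounded, then $z=\infty$, and $\lambda\to0$ as in (i).

If $N\to\infty$ and $t\to\infty$, the smallest positive margin $s=\kappa$ dominates \eqref{eq:lambda}, because $\pr(s_e=s)$ decreases along $s=\kappa,\kappa+2,\dots$. Hence
\[
\lambda\sim m\cdot2\sqrt{\frac2{\pi N}}\cdot\frac{\exp(-\kappa^2t/2)}{\kappa\sqrt{2\pi t}}=\frac2{\kappa\pi}\exp\Big(-\frac{\kappa^2t-\log m}2\Big).
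\]

If $t$ is bounded, then $z=-\infty$. There are at least $\tau/2$ possible margins $s$ in $(0,\tau+2]$. For each of them, both $\sqrt N\,\pr(s_e=s)$ and $\Phi(-s/\tau)$ are bounded away from zero. So $\lambda$ is at least of order $m\tau/\sqrt N=\sqrt m$, and tends to infinity.

(iii) Now $\tau\to\infty$ and $\tau=o(\sqrt N)$. The possible margins have spacing $2$. The local limit theorem and a Riemann sum give
\[
\lambda\sim m\cdot2\sqrt{\frac2{\pi N}}\cdot\frac\tau2\int_0^\infty\Phi(-x)\,dx=\frac{\sqrt m}\pi,
\]
and Theorem~\ref{thm:poisson}(ii) applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
Let $G_T$ differ from $G_{\bP}$ exactly on a set $T$ of $j\ge1$ pairs. For $G\sim\cG(n,\bP)$, let $\zeta$ and $\xi$ count the disagreements between $G$ and $G_{\bP}$ inside and outside $T$, and put $X=j-2\zeta$. Then $X$ and $\xi$ are independent, $\E X\ge\gamma j$, and
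\[
d_H^2(G_T,G)-d_H^2(G_{\bP},G)=X(j+2\xi).
\]
Put $w=j+2\E\xi$ and $t=\gamma/(2w)$. Then $|2tX|\le1$ and $w^2\ge8j\,\E\xi$. Since $\xi$ is a sum of independent indicators, $\E\exp(u\xi)\le\exp((u+u^2)\E\xi)$ for $|u|\le1$. Therefore
\[
\E\big[\exp(-tX(j+2\xi))\mid X\big]\le\exp\big(-\gamma X/2+4t^2j^2\,\E\xi\big)\le\exp\big(-\gamma X/2+\gamma^2j/8\big).
\]
Hoeffding's lemma gives $\E\exp(-\gamma X/2)\le\exp(-3\gamma^2j/8)$, so the unconditional expectation is at most $\exp(-\gamma^2j/4)$.

By independence of the $N$ graphs, the probability that $G_T$ fits the sample at least as well as $G_{\bP}$ is at most $\exp(-N\gamma^2j/4)$. Summing over nonempty $T$ gives
\[
\big(1+\exp(-N\gamma^2/4)\big)^m-1\le\exp(\delta/2)-1\le\delta.\qedhere
\]
\end{proof}

\end{document}
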